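# A Short Convergence Proof for Flexible Device Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices in federated learning often finish only part of their assigned work, or none of it. Ruan, Zhang, Liang and Joe-Wong bounded the resulting error for non-IID data and general aggregation coefficients, with a proof of more than fifty displayed formulas. This paper proves their theorem in about a page, with the same learning rate and the same constants. The proof adds two strong convexity inequalities, expands one square per round, and ends with a one-line induction. It uses neither smoothness nor a variance bound. The theorem therefore extends to nonsmooth objectives, with a smaller constant.

## 1 Introduction

In federated learning, a coordinator trains one model on data that remains spread over many devices (McMahan et al., 2017). In each round it sends out the current model, the devices run stochastic gradient descent (SGD) on their own data, and it combines the changes they return. Real devices are unreliable, so the number of steps they complete is random. The coordinator may respond with aggregation coefficients that are also random and do not sum to one.

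The main theorem of Ruan et al. (2021, Theorem 3.1) covers this setting. It bounds the mean squared distance to the optimum after $\tau$ rounds by an $O(1/\tau)$ term plus a bias, which vanishes when participation is balanced on average. Their comparison of aggregation schemes and their convergence bounds after arrivals and departures rest on it.

The original proof follows a virtual global model through every local step. It needs indicator variables for the executed steps, three preliminary lemmas, two restrictions on the learning rate, and a further argument that turns progress per step into progress per round. We replace it with the following three steps.

- **Measuring local steps from the broadcast model.** Strong convexity, applied twice, shows that the $i$th local gradient can stand in for a gradient at the broadcast model. The error is at most $2i\eta G^2$, where $\eta$ is the learning rate and $G^2$ bounds the second moment of the gradients.
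- **Expanding one square per round.** The cross term is linear in the aggregation coefficients, so their randomness and their sum cause no difficulty. The triangle inequality bounds the quadratic term.
- **Averaging across rounds.** After rescaling, each new error is at most a convex combination of the previous error and a constant, plus the bias of that round.

Section 2 discusses earlier analyses and the ideas we borrow. Section 3 states the theorem, Section 4 gives two corollaries of the new proof, and Section 5 concludes. The full proof is in Appendix A.1 and relies on no result from the cited papers.

## 2 Related Works

Many analyses of *FedAvg* track a virtual average of the local models (Stich, 2019). Li et al. (2020) use it to obtain an $O(1/\tau)$ rate for smooth, strongly convex objectives with non-IID data, and Ruan et al. (2021) adapt their argument. Virtual sequences also underlie the results of Cho et al. (2020) on biased device selection and of Fraboni et al. (2022) on stochastic aggregation weights. Wang et al. (2020) and Rodio et al. (2023) study the reweighted objective that uneven participation induces. These works prove different bounds, and we know of no other proof of the theorem considered here.

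The closest analysis in federated learning is that of Karimireddy et al. (2020), who also expand the distance once per round. Our inequality (7) is a variant of their perturbed strong convexity lemma (their Lemma 5), which Horváth et al. (2022) apply to unequal local work. That lemma requires $L$-smoothness, and absorbing its error term requires a learning rate that is small relative to $1/L$. Their analysis also separates the mean of the updates from their variance and bounds the local drift by a recursion, which lets it avoid assuming bounded gradients. The present theorem does assume bounded gradients, and we show that its exact constants can be reached without any of these ingredients.

Our way of avoiding smoothness comes from incremental subgradient methods. Nedić and Bertsekas (2001) compare every step of a cycle with the cycle's starting point, at a cost proportional to the subgradient bound times the distance travelled. Ram et al. (2009) allow stochastic errors, and Oliveira et al. (2016) average several parallel runs. Rahimi and Kalogerias (2025, 2026) use a related estimate to obtain an $O(1/\sqrt{\tau})$ rate for nonsmooth convex *FedAvg*, with coefficients that sum to one. Our last step is a rescaled form of the usual induction for strongly convex SGD (e.g., Nemirovski et al., 2009). The contribution of this paper is to show that these elementary tools prove the whole theorem.

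## 3 Convergence Analysis

This section describes the algorithm of Ruan et al. (2021) and states their bound.

### 3.1 Algorithm Description

Device $k\in\{1,\dots,N\}$ has an objective $F_k:\mathbb R^d\to\mathbb R$ and a weight $p^k>0$, with $\sum_k p^k=1$. Let $w^*$ minimize $F=\sum_k p^kF_k$. The quantities $\Gamma_k=F_k(w^*)-\min F_k\ge 0$ measure how far the data is from IID.

A round allows at most $E\ge1$ local steps. We write $x_\tau$ for the global model at the start of round $\tau=0,1,\dots$, which Ruan et al. denote by $w^{\mathcal G}_{\tau E}$. The round has three parts.

- **Synchronization.** Every device starts from $y^k_{\tau,0}=x_\tau$.
- **Local updates.** Device $k$ takes a random number $s^k_\tau\in\{0,\dots,E\}$ of steps with stochastic gradients $g^k_{\tau,i}$:
$$y^k_{\tau,i+1}=y^k_{\tau,i}-\eta_\tau g^k_{\tau,i},\qquad 0\le i<s^k_\tau. \tag{1}$$
- **Aggregation.** With random coefficients $p^k_\tau\ge0$, the coordinator sets
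$$x_{\tau+1}=x_\tau+\sum_k p^k_\tau\big(y^k_{\tau,s^k_\tau}-x_\tau\big)=x_\tau-\eta_\tau\sum_k p^k_\tau\sum_{i<s^k_\tau}g^k_{\tau,i}. \tag{2}$$

We call $\pi_\tau=(s^k_\tau,p^k_\tau)_{k\le N}$ the *participation* of round $\tau$. Its entries may have any joint distribution. Let $\mathcal H_\tau$ be the history before the round.

We keep two conventions that the original proof also uses. First, $\pi_\tau$ is independent of $x_\tau$; Section 4.2 relaxes this. Second, the gradients are unbiased whatever the participation:
$$\mathbb E\big[g^k_{\tau,i}\mid \mathcal H_\tau,\pi_\tau,y^k_{\tau,i}\big]=\nabla F_k(y^k_{\tau,i}).$$

### 3.2 General Convergence Bound

Write $\mathbb E_\pi$ for expectation given $\pi_\tau$. The theorem has five assumptions.

**Assumption 3.1.** Each $F_k$ is $L$-smooth.

**Assumption 3.2.** Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.3.** Every executed step satisfies $\mathbb E_\pi\|g^k_{\tau,i}-\nabla F_k(y^k_{\tau,i})\|^2\le\sigma_k^2$.

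**Assumption 3.4.** Every executed step satisfies $\mathbb E_\pi\|g^k_{\tau,i}\|^2\le G^2$.

**Assumption 3.5.** For some $\theta>0$, we have $p^k_\tau\le\theta p^k$ for all $k$ and $\tau$.

Ruan et al. state Assumptions 3.3 and 3.4 as expectations over the mini-batches, which imply the forms above by the tower property. Assumption 3.4 concerns only the points the algorithm visits, since a strongly convex function cannot have bounded gradients on all of $\mathbb R^d$.

We abbreviate
$$A_\tau=\sum_k p^k_\tau s^k_\tau,\qquad a_k=\mathbb E[p^k_\tau s^k_\tau],\qquad S=\sum_k a_k,\qquad \Delta_\tau=\mathbb E\|x_\tau-w^*\|^2 .$$
As in the original, we suppose that $S>0$, and that $a_k$ and the quantity $\mathbb E[B_\tau]$ below do not depend on $\tau$. Set $z_\tau=0$ if the ratios $a_k/p^k$ are all equal, and $z_\tau=1$ otherwise.

**Theorem 3.1** (Ruan et al., 2021). *Let $c=16E/(\mu S)$. Under Assumptions 3.1–3.5, the learning rate $\eta_\tau=c/(\tau E+\gamma)$ gives, for every $\tau\ge 0$,*
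$$\Delta_\tau\le\frac{M_\tau D+V}{\tau E+\gamma}, \tag{3}$$
*where*
$$\gamma=\max\Big\{\frac{32E(1+\theta)L}{\mu S},\frac{4E^2\theta}{S}\Big\},\qquad M_\tau=\sum_{j=0}^{\tau-1}\mathbb E[z_j],$$
$$D=\frac{64E}{\mu S}\sum_k a_k\Gamma_k,\qquad V=\max\Big\{\gamma^2\Delta_0,\ \frac{c^2\,\mathbb E[B_\tau]}{E}\Big\},$$
$$\begin{aligned}B_\tau={}&2(2+\theta)L\sum_k p^k_\tau s^k_\tau\Gamma_k\\
&+\Big(2+\frac{\mu}{2(1+\theta)L}\Big)E(E-1)G^2\Big(1+\theta\Big(\sum_k p^k_\tau-2\Big)_+\Big)A_\tau\\
&+2EG^2\sum_k\frac{(p^k_\tau)^2}{p^k}s^k_\tau+\sum_k(p^k_\tau)^2s^k_\tau\sigma_k^2 .\end{aligned}$$

Our proof works with a much simpler quantity than $B_\tau$, namely
$$C_\tau=G^2\,\mathbb E\big[A_\tau^2+2(E-1)A_\tau\big].$$
Its core is the following inequality, which holds for any learning rate $\eta_\tau>0$:
$$\Delta_{\tau+1}\le\Big(1-\frac{\mu S\eta_\tau}{2}\Big)\Delta_\tau+2\eta_\tau z_\tau\sum_k a_k\Gamma_k+\eta_\tau^2C_\tau. \tag{4}$$
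The definitions of $\gamma$ and $V$ enter only through
$$\gamma\ge E,\qquad V\ge\gamma\Delta_0,\qquad EV\ge2c^2C_\tau. \tag{5}$$

The new proof also avoids a delicate step. When $z_\tau=0$, the original argument replaces $p^k_\tau s^k_\tau$ by its mean in a sum of losses evaluated at an intermediate virtual model. That model itself depends on $\pi_\tau$, so the replacement needs further justification. We evaluate the losses at $x_\tau$, where independence justifies it.

## 4 Main Results

Besides proving Theorem 3.1, the argument yields two extensions with no new estimates.

### 4.1 Removing Smoothness

Inequality (4) involves none of $L$, $\sigma_k$ and $\theta$. The corresponding assumptions can therefore be dropped.

**Corollary 4.1.** *Of the five assumptions, keep only 3.2 and 3.4, with $\nabla F_k$ denoting a measurable choice of subgradient. Suppose that $C=\sup_\tau C_\tau$ is finite. Then for any $\gamma\ge E$, the learning rate $\eta_\tau=c/(\tau E+\gamma)$ gives (3) with $V$ replaced by*
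$$V'=\max\{\gamma\Delta_0,\ 2c^2C/E\}.$$

In the setting of Theorem 3.1, (5) shows that $V'\le V$. For example, take full participation, so that $s^k_\tau=E$ and $p^k_\tau=p^k$. The second entry of $V'$ is then $512(3E-2)G^2/\mu^2$, while that of $V$ is at least $512E^2G^2/\mu^2$.

### 4.2 Allowing Time-Varying Participation

Ruan et al. also consider distributions that change between rounds. Our proof covers such distributions, even when they depend on the history. We add a subscript $\tau$ to $S$, $c$ and $D$ when they are computed from round $\tau$.

**Corollary 4.2.** *Under Assumptions 3.2 and 3.4, let the $a_k$ vary with $\tau$, with $S_\tau>0$. Take $\gamma\ge E$ and $\eta_\tau=c_\tau/(\tau E+\gamma)$. Then (3) holds for any constants $D$ and $V$ such that, for all $\tau$,*
$$D\ge D_\tau,\qquad V\ge\max\{\gamma\Delta_0,\ 2c_\tau^2C_\tau/E\}.$$
*The same is true when $\pi_\tau$ depends on $\mathcal H_\tau$. In that case $a_k$ and $C_\tau$ are defined by expectations given $\mathcal H_\tau$, Assumption 3.4 is required given $(\mathcal H_\tau,\pi_\tau)$, and the conditions above are required almost surely.*

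In the second case $z_\tau$ is random, and $M_\tau$ is the expected number of unbalanced rounds before round $\tau$.

## 5 Conclusion and Future Work

The convergence bound for flexible device participation follows from strong convexity and a second moment bound, once every local step is compared with the broadcast model. This removes the virtual sequence and all the auxiliary lemmas of the original proof. The argument depends on Assumption 3.4, and it does not capture the variance reduction gained by averaging over many devices. A natural next step is to look for an equally short proof without these two limitations.

## A Proof of Theorems and Corollaries

### A.1 Proof of Theorem 3.1

We may assume that $\Delta_0<\infty$, since otherwise (3) is trivial. Fix a round, and drop the subscript $\tau$ from $x_\tau$, $y^k_{\tau,i}$, $g^k_{\tau,i}$ and $\eta_\tau$.

#### A.1.1 Bounding One Local Step

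Write $\|X\|_\pi=(\mathbb E_\pi\|X\|^2)^{1/2}$, and let $i<s^k_\tau$. Assumption 3.4 and Jensen's inequality give $\|\nabla F_k(y^k_i)\|_\pi\le\|g^k_i\|_\pi\le G$. This includes the point $y^k_0=x$. The triangle inequality, applied to (1) and (2), gives
$$\|y^k_i-x\|_\pi\le i\eta G,\qquad \|x_{\tau+1}-x\|_\pi\le A_\tau\eta G. \tag{6}$$
In particular, every $\Delta_\tau$ is finite.

With $y=y^k_i$, strong convexity gives
$$\begin{aligned}F_k(w^*)&\ge F_k(y)+\langle\nabla F_k(y),w^*-y\rangle+\tfrac\mu2\|w^*-y\|^2,\\ F_k(y)&\ge F_k(x)+\langle\nabla F_k(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .\end{aligned}$$
Add these, and use $\|w^*-y\|^2+\|y-x\|^2\ge\frac12\|w^*-x\|^2$:
$$\langle\nabla F_k(y),w^*-x\rangle\le F_k(w^*)-F_k(x)-\tfrac\mu4\|w^*-x\|^2+\langle\nabla F_k(y)-\nabla F_k(x),\,y-x\rangle. \tag{7}$$
By Cauchy–Schwarz and (6), the last term has conditional mean at most $2G\cdot i\eta G$. Since $g^k_i$ is unbiased and $x$ is independent of $\pi_\tau$, we obtain
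$$\mathbb E_\pi\langle g^k_i,w^*-x\rangle\le F_k(w^*)-\mathbb EF_k(x)-\tfrac\mu4\Delta_\tau+2i\eta G^2. \tag{8}$$

#### A.1.2 Bounding One Round

By (2),
$$\|x_{\tau+1}-w^*\|^2=\|x-w^*\|^2+2\eta\sum_kp^k_\tau\sum_{i<s^k_\tau}\langle g^k_i,w^*-x\rangle+\|x_{\tau+1}-x\|^2 .$$
Apply $\mathbb E_\pi$, insert (8) and (6), and use $\sum_{i<s}2i=s(s-1)\le(E-1)s$. Averaging over $\pi_\tau$ then gives
$$\Delta_{\tau+1}\le\Big(1-\frac{\mu S\eta}{2}\Big)\Delta_\tau+2\eta\,\mathbb E\sum_ka_k\big(F_k(w^*)-F_k(x)\big)+\eta^2C_\tau .$$
The sum over $k$ is always at most $\sum_ka_k\Gamma_k$. If $z_\tau=0$, then $a_k=Sp^k$, and the sum equals $S(F(w^*)-F(x))\le0$. This proves (4).

#### A.1.3 Bounding $\Delta_\tau$

We first check (5). Assumption 3.5 gives $S\le\theta E$, so $\gamma\ge4E$, and hence $V\ge\gamma^2\Delta_0\ge\gamma\Delta_0$. By Cauchy–Schwarz with $\sum_kp^k=1$,
$$A_\tau^2\le\sum_k\frac{(p^k_\tau s^k_\tau)^2}{p^k}\le E\sum_k\frac{(p^k_\tau)^2}{p^k}s^k_\tau .$$
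So the third term of $B_\tau$ is at least $2G^2A_\tau^2$. The second is at least $4(E-1)G^2A_\tau$, because $E(E-1)\ge2(E-1)$ for every integer $E$. The other two terms are nonnegative. Thus $EV\ge c^2\,\mathbb E[B_\tau]\ge2c^2C_\tau$.

Now put $t=\tau E+\gamma$, so that $t\ge E$ and $\eta=c/t$. Since $\mu Sc=16E$ and $D=4c\sum_ka_k\Gamma_k$, (4) and (5) give
$$\Delta_{\tau+1}\le\Big(1-\frac{8E}{t}\Big)\Delta_\tau+\frac{z_\tau D}{2t}+\frac{EV}{2t^2}.$$
Multiply by $t+E$, and use $(t+E)(1-8E/t)\le t-E$ and $t+E\le2t$. In terms of $U_\tau=(\tau E+\gamma)\Delta_\tau$, the result is
$$U_{\tau+1}\le\Big(1-\frac Et\Big)U_\tau+\frac Et\,V+\mathbb E[z_\tau]D, \tag{9}$$
where $\mathbb E[z_\tau]=z_\tau$ because $z_\tau$ is deterministic. The first two terms are a convex combination of $U_\tau$ and $V$. Since $U_0\le V$, induction gives $U_\tau\le V+M_\tau D$, which is (3). ∎

### A.2 Proof of Corollary 4.1

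Sections A.1.1 and A.1.2 use only Assumptions 3.2 and 3.4, and the two strong convexity inequalities hold for subgradients. Hence (4) holds. The pair $(\gamma,V')$ satisfies (5) by definition, so the second paragraph of Section A.1.3 applies with $V'$ in place of $V$. ∎

### A.3 Proof of Corollary 4.2

The derivation of (9) concerns a single round. It uses only (4), (5), $\mu S_\tau c_\tau=16E$ and $D\ge4c_\tau\sum_ka_k\Gamma_k$. All of these hold under the hypotheses, so the same induction proves the first claim.

For the second claim, carry out that derivation conditionally on $\mathcal H_\tau$. Then $x_\tau$, $\eta_\tau$ and $z_\tau$ are constants, and the independence of $x_\tau$ and $\pi_\tau$ is automatic. With $t=\tau E+\gamma$, we obtain
$$(t+E)\,\mathbb E\big[\|x_{\tau+1}-w^*\|^2\mid\mathcal H_\tau\big]\le(t-E)\|x_\tau-w^*\|^2+\frac Et\,V+z_\tau D .$$
Taking expectations gives (9), and the induction is unchanged. ∎
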